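# Nadir Values from the Pay-Off Table: The Case of Gaussian Linear Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The column maxima of the pay-off table are the traditional estimate of the Nadir point, and they can be far off for three or more criteria. We ask whether the table of a typical large problem nevertheless determines the Nadir point. We consider an arbitrary compact feasible set and a fixed number $Q$ of linear objectives, whose cost vectors (one per variable) are independent samples from a nondegenerate centered normal distribution. We show that the efficient set has a limit shape which depends only on the correlations of the objectives. This yields a formula for the Nadir point in terms of the pay-off table and the $Q$ individual maxima. With high probability its relative error is $O(\sqrt{\ln k/k})$, where $k$ is the Dvoretzky dimension of the feasible set. For $Q\ge3$, no method that accesses the feasible set only by linear optimization can guarantee a smaller order. We also characterize the correlations for which the traditional estimate is asymptotically correct, find the sharp constant in its error for independent objectives, and draw consequences for compromise programming.

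## 1 Introduction

We study multicriteria problems with $Q\ge 2$ linear objectives,

$$\min\ f(x)=\big(f^1(x),\dots,f^Q(x)\big)=Cx\quad\text{subject to } x\in\mathcal X. \tag{MOP}$$

The set $\mathcal X\subset\mathbb R^n$ is compact and has at least two points. It may be convex, discrete or neither.

**Definition 1** *A solution $x\in\mathcal X$ is* Pareto optimal *if no $x'\in\mathcal X$ satisfies $f(x')\le f(x)$ componentwise with $f(x')\ne f(x)$. It is* weakly Pareto optimal *if no $x'\in\mathcal X$ is strictly better in every criterion. The* efficient set *$Y_{eff}$ is the image of the Pareto optimal solutions. We put*

$$y^N_q=\sup_{y\in Y_{eff}}y_q,\qquad y^I_q=\min_{x\in\mathcal X}f^q(x),\qquad y^{max}_q=\max_{x\in\mathcal X}f^q(x),$$

*and call $y^N$ the* Nadir point *and $y^I$ the* ideal point. *The* relative error *of an estimate of $y_q^N$ is its error divided by $y^N_q-y^I_q$.*

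Let $x_i$ minimize $f^i$. The *pay-off table* has the entries $p_{iq}=f^q(x_i)$, and the traditional estimate of $y_q^N$ is $\tilde y^{PT}_q=\max_i p_{iq}$. Ehrgott and Tenfelde-Podehl [7] show on a small spanning tree problem that this estimate and several similar ones fail. They replace them by an exact method which solves all subproblems with $Q-1$ criteria.

Their example leaves open what goes wrong in a typical large problem. *Does the pay-off table lack the information needed to find the Nadir point, or is taking column maxima the wrong way to read it?* We answer this question in the following model.

**Definition 2** *(MOP) is* Gaussian *if the columns of $C$ are independent and have the same nondegenerate centered normal distribution on $\mathbb R^Q$. We denote its correlation matrix by $\Gamma=(\rho_{iq})$. Let $R$ be the radius of the smallest ball containing $\mathcal X$, let $g$ be a standard normal vector in $\mathbb R^n$, and put*

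$$h(a)=\max_{x\in\mathcal X}\langle a,x\rangle,\qquad w=\mathbb E\,h(g),\qquad k=(w/R)^2 .$$

*We call $w$ the* Gaussian width *and $k$ the* Dvoretzky dimension *of $\mathcal X$.*

**Example 1** For $\{0,1\}^n$ and $[0,1]^n$ we have $k=2n/\pi$. For the spanning trees of the complete graph $K_N$ we have $R\le\sqrt{N-1}$. Joining each vertex to its best predecessor gives $w=\Omega(N\sqrt{\ln N})$, hence $k=\Omega(N\ln N)$. Here the edge costs may also have a common nonzero mean vector, since it shifts all trees equally.

For Gaussian problems with $Q$ and $\Gamma$ fixed, we show that the table, supplemented by $y^{max}$, does contain the information. With probability at least $1-1/k$, a quadratic program in $Q$ variables built from these data gives $y^N_q$ with relative error $O(\sqrt{\ln k/k})$ (Theorem 3). The error of the column maxima, in contrast, tends to zero only under an explicit condition on $\Gamma$ (Theorem 2).

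Both results follow from a limit theorem for the whole efficient set (Theorem 1), proved in Section 3. In Section 4 we treat independent objectives and show that the rate is optimal for $Q\ge3$. Section 5 deals with compromise programming.

## 2 Earlier Work on Nadir Values and Random Objectives

### 2.1 Exact Methods

Let $MOP(q)$ be the problem obtained by deleting $f^q$. Let $\mathcal P_q$ be the set of its weakly Pareto optimal solutions, which is compact. We need the following form of the reduction in [7, Theorem 3].

**Lemma 1** *For every $q$ we have $y_q^N\le\max\{f^q(x):x\in\mathcal P_q\}$.*

**Proof:** Let $x$ be Pareto optimal. Let $x'$ minimize $\sum_{i\ne q}f^i$ subject to $f^i(x')\le f^i(x)$ for all $i\neq q$. Then $x'\in\mathcal P_q$. Moreover $f^q(x')\ge f^q(x)$, because otherwise $x'$ would dominate $x$. □

Later exact methods include [1] for linear problems and [10] for discrete problems. They search weight space or objective space, and the number of subproblems they solve depends on the instance.

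### 2.2 Heuristics

Isermann and Steuer [9] found in experiments that the error of $\tilde y^{PT}$ is often large. Better estimates have been sought through reference directions [11], evolutionary search [6] and bilevel decomposition [18]. The effect of correlation on the Pareto sets of random problems is studied in [16]. We know of no earlier result that recovers the Nadir point of correlated objectives, for $Q\ge3$ and with vanishing relative error, from a number of single objective problems depending only on $Q$.

### 2.3 Random Objectives

Smoothed analysis gives polynomial bounds on the expected number of Pareto optima of 0–1 problems with independent random coefficients [4, 13, 5]. Combined with Lemma 1, such bounds lead to error estimates of order $R\sqrt{\ln n}$ for independent objectives of unit variance on 0–1 sets. Section 4 borrows from this work the idea of discretizing objective space. The bound obtained there holds for all compact sets, does not involve $n$, and has the sharp constant.

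For large $k$, the Dvoretzky–Milman theorem [12, 8] says that the *convex hull* of $f(\mathcal X)$ is close to an ellipsoid. This suggests our limit shape, but it gives no information on unsupported efficient points. Even for convex sets it loses a square root. Indeed, cutting a cap of depth $\eta$ off the unit ball can create an efficient face that extends about $\sqrt{\eta}$ beyond the old efficient set. Lemma 4 below overcomes both difficulties.

Our tools are Gaussian concentration and the rotation argument of Maurey and Pisier [14]. Increment bounds of this kind were applied to Dvoretzky's theorem by Schechtman [15].

**Lemma 2** *Let $\Phi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, let $a,g$ be independent standard normal vectors, and let $t,\theta>0$.*

*i) $\mathbb P(|\Phi(a)-\mathbb E\Phi(a)|>t)\le2\exp(-t^2/2)$.*

*ii) The increment $D=\Phi(a\cos\theta+g\sin\theta)-\Phi(a)$ satisfies $\mathbb E\exp(sD)\le\exp(s^2\theta^2/2)$ for all real $s$. Hence $\mathbb P(|D|>\theta t)\le2\exp(-t^2/2)$.*

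**Proof:** Part i) is the Gaussian concentration inequality. For ii) we may assume by mollification that $\Phi$ is smooth. The vector $a_\alpha=a\cos\alpha+g\sin\alpha$ and its derivative $a'_\alpha$ are independent standard normal vectors, and $D=\int_0^\theta\langle\nabla\Phi(a_\alpha),a'_\alpha\rangle\,d\alpha$. By Jensen's inequality,

$$\mathbb E\exp(sD)\le\frac1\theta\int_0^\theta\mathbb E\exp\big(s\theta\langle\nabla\Phi(a_\alpha),a'_\alpha\rangle\big)\,d\alpha\le\exp(s^2\theta^2/2).$$

The tail bound follows from Markov's inequality. □

We also use two standard facts. First, for $0<\eta\le1$ the unit ball and the unit sphere of $\mathbb R^m$ have $\eta$-nets with $O(\eta^{-m})$ and $O(\eta^{-(m-1)})$ points, respectively. Second, $\langle g,\cdot\rangle$ almost surely has a unique maximizer on a given compact set, because support functions are differentiable almost everywhere. All other choices of optimizers are taken to be measurable.

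## 3 A New Way to Read the Pay-Off Table

### 3.1 Theoretical Results

From now on (MOP) is Gaussian, and the least eigenvalue of $\Gamma$ is at least $\gamma^2$, where $0<\gamma\le1$. We translate and scale $\mathcal X$ so that its smallest enclosing ball is the unit ball, and we scale the entries of $C$ to variance 1. This changes each $f^q$ by an increasing affine map, which affects neither Pareto optimality nor relative errors. Now $h$ is 1-Lipschitz and $w=\sqrt k$.

**Notation 1** *Let $L=\sqrt{\ln k}$ and $\varepsilon=L/w=\sqrt{\ln k/k}$. Unless stated otherwise, $k\ge k_0$, where $k_0$ and all implied constants depend only on $Q$ and $\gamma$. We write $|\cdot|$ for the Euclidean norm and $\mathbf e_j$ for the coordinate vectors. For $\lambda\in\mathbb R^Q\setminus\{0\}$ we put*

$$\psi^\Gamma(\lambda)=-\frac{\Gamma\lambda}{\sqrt{\lambda^T\Gamma\lambda}},\qquad E_\Gamma=\{\psi^\Gamma(\lambda):\lambda\ge0,\ \lambda\ne0\}.$$

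The set $E_\Gamma$ is the efficient set of the ellipsoid $\{y:y^T\Gamma^{-1}y\le1\}$.

In the next two lemmas $\delta=cL$, where $c$ is a sufficiently large constant depending on $Q$. We may assume $1\le\delta\le w$. We begin with weighted sums.

**Lemma 3** *Let $G$ be an $m\times n$ matrix of independent standard normal entries, where $2\le m\le Q$. With probability at least $1-k^{-2}$, for every unit vector $e\in\mathbb R^m$ and every maximizer $x\in\mathcal X$ of $\langle e,Gx\rangle$,*

$$|Gx-we|\le\delta .$$

*In that case $|Gx|\le w+\delta\le2w$ for all $x\in\mathcal X$.*

**Proof:** Let $\phi(e)=h(G^Te)$, and take a $w^{-2}$-net of the unit sphere with $O(k^{m-1})$ points. If $e$ and $d$ are orthonormal, then $G^Te$ and $G^Td$ are independent standard normal vectors. Thus Lemma 2 and a union bound give a number $t=O(L)$ such that, with probability at least $1-k^{-2}$, all net points satisfy

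$$|\phi(e)-w|\le t,\qquad|\phi(e)-\phi(e')|\le2t|e-e'|.$$

The number $M=\max_x|Gx|$ is both a Lipschitz constant of $\phi$ and its maximum on the sphere. Hence $M\le w+t+Mw^{-2}$, so $M\le2w$. It follows that all unit vectors satisfy

$$|\phi(e)-w|\le t+1,\qquad|\phi(e)-\phi(e')|\le2t|e-e'|+8/w .$$

Let $x$ be a maximizer for $e$. Write $Gx=\phi(e)e+Td$ with $T\ge0$ and a unit vector $d\perp e$. Put $\theta=1/w$ and $e'=e\cos\theta+d\sin\theta$. From $\langle e',Gx\rangle\le\phi(e')$ we obtain

$$T\sin\theta\le\phi(e')-\phi(e)+(1-\cos\theta)\phi(e)\le\theta(2t+9).$$

Thus $T=O(L)$, which proves the first claim. The second follows because $M=\max_e\phi(e)\le w+\delta$. □

Write $\Gamma=UU^T$ with a square matrix $U$. Its rows $u_1,\dots,u_Q$ are unit vectors with $\langle u_i,u_q\rangle=\rho_{iq}$. The matrix $G=-U^{-1}C$ has independent standard normal entries, and

$$f^q(x)=-\langle u_q,Gx\rangle .$$

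Let $v$ be the vector with $\langle u_q,v\rangle=1$ for all $q$. Then $|v|\le1/\kappa$, where $\kappa=\gamma/\sqrt Q$.

The next lemma is the main step. If $Gx$ lies well outside the cone spanned by the $u_q$, a small rotation of $G$ improves $x$ in $Q-1$ criteria. Distances to the image of $\mathcal X$ change very little under this rotation. Therefore some solution of the original problem already achieves nearly the same improvement.

**Lemma 4** *With probability at least $1-(Q+1)k^{-2}$, the conclusion of Lemma 3 holds for $G$, and every Pareto optimal $x$ satisfies $Gx=\sum_q\lambda_qu_q$ with all $\lambda_q\ge-8\delta/(\kappa\gamma)$.*

**Proof:** Fix $q$. Let $V$ be the span of the $u_i$ with $i\ne q$, and let $P$ be the orthogonal projection onto $V$. Let $d$ be the unit normal of $V$ with $\tau=\langle u_q,d\rangle>0$. Then $\tau=|Ud|\in[\gamma,1]$. The unit vector $e=Pv/|Pv|$ satisfies $\langle u_i,e\rangle\ge\kappa$ for $i\ne q$.

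Put $H=PG$, $g=G^Td$ and $a=G^Te$. Then

$$Gx=Hx+\langle g,x\rangle d,\qquad H=H_0+ea^T,$$

where $H_0$, $a$ and $g$ are independent. With $\theta=1/w$ define

$$H'=H_0+e(a\cos\theta-g\sin\theta)^T .$$

Let $\mathcal N$ be a $\theta$-net of the ball of radius $2w$ in $V$, with $O(k^{Q-1})$ points. For $y\in\mathcal N$ choose $x_y\in\mathcal X$ minimizing $|Hx-y|$, as a function of $H$ alone.

Given $H_0$, the distance $\operatorname{dist}(y,H\mathcal X)$ is a 1-Lipschitz function of $a$. Given $H$, the variable $\langle g,x_y\rangle$ is centered normal with variance at most 1. By Lemma 2 ii) and a union bound, with probability at least $1-k^{-2}$ all $y\in\mathcal N$ satisfy

$$|Hx_y-y|\le\operatorname{dist}(y,H'\mathcal X)+\theta\delta,\qquad\langle g,x_y\rangle\ge-\delta. \tag{1}$$

Assume (1) and the conclusion of Lemma 3. Let $x\in\mathcal X$ satisfy $T:=-\langle g,x\rangle>8\delta/\kappa$. We show that $x$ is dominated.

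We have $H'x=Hx+se$ with $s=T\sin\theta-(1-\cos\theta)\langle a,x\rangle$. Since $T$ and $|\langle a,x\rangle|$ are at most $2w$,

$$\theta(T/2-1)\le s\le3 .$$

The vector $H'x$ is a projection of a rotation of $Gx$, so $|H'x|\le2w$. Choose $y\in\mathcal N$ with $|y-H'x|\le\theta$. By (1),

$$Hx_y-Hx=se+r,\qquad|r|\le\theta(\delta+2)\le3\theta\delta\le3 .$$

For $i\ne q$ this gives

$$f^i(x)-f^i(x_y)=\langle u_i,se+r\rangle\ge\theta(\kappa T/2-1-3\delta)>0 .$$

For the remaining criterion we use $\gamma\ge\kappa$ and obtain

$$f^q(x)-f^q(x_y)=\langle u_q,se+r\rangle+\tau\big(T+\langle g,x_y\rangle\big)\ge-6+\gamma T-\delta>7\delta-6>0 .$$

Thus $x_y$ dominates $x$. Every Pareto optimal $x$ therefore has $\lambda_q=\langle g,x\rangle/\tau\ge-8\delta/(\kappa\gamma)$. A union bound over $q$ completes the proof. □

**Theorem 1** *For a Gaussian (MOP), normalized as above, the following hold with probability at least $1-1/k$.*

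*i) For every $\lambda\in\mathbb R^Q\setminus\{0\}$, every minimizer $x$ of $\lambda^Tf$ satisfies $|f(x)-w\psi^\Gamma(\lambda)|=O(L)$.*

*ii) The Hausdorff distance between $Y_{eff}$ and $wE_\Gamma$ is $O(L)$.*

**Proof:** We work on the event of Lemma 4.

i) Apply Lemma 3 with $e=U^T\lambda/|U^T\lambda|$. The claim follows from $-Ue=\psi^\Gamma(\lambda)$ and $\|U\|\le\sqrt Q$.

ii) For $\lambda\ge0$, at least one minimizer of $\lambda^Tf$ is Pareto optimal. By i), every point of $wE_\Gamma$ is thus within $O(L)$ of $Y_{eff}$.

Conversely, let $x$ be Pareto optimal and put $z=Gx$. Then $|z|\le w+\delta$. Suppose $|z|<w-\delta/\kappa$. Then $|z+sv|=w$ for some $s>\delta$, and Lemma 3 provides $x'$ with $|Gx'-z-sv|\le\delta$. This gives $f^i(x)-f^i(x')\ge s-\delta>0$ for all $i$, a contradiction. Hence $|z|=w+O(L)$.

Now replace the negative coefficients in $z=\sum_q\lambda_qu_q$ by zero. By Lemma 4 this moves $z$ by $O(L)$. Rescaling the result to length $w$ moves it by a further $O(L)$. Applying $-U$ gives a point of $wE_\Gamma$ within $O(L)$ of $f(x)$. □

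To express the consequences for the Nadir point, let

$$\nu_q=\nu_q(\Gamma)=\max_{\lambda\ge0,\ \lambda\ne0}\psi^\Gamma_q(\lambda),\qquad\pi_q=\max_{i\ne q}(-\rho_{iq}).$$

We have $\psi_q^\Gamma(\mathbf e_i)=-\rho_{iq}$. For $i\ne q$ we also have $2-2\rho_{iq}=(\mathbf e_i-\mathbf e_q)^T\Gamma(\mathbf e_i-\mathbf e_q)\ge2\gamma^2$. Hence $\gamma^2-1\le\pi_q\le\nu_q\le1$. Part ii) of Theorem 1, and part i) with $\lambda=\pm\mathbf e_i$, now give the following.

**Corollary 1** *On the event of Theorem 1, up to errors $O(L)$,*

$$y_q^N=w\nu_q,\quad y_q^I=-w,\quad y_q^{max}=w,\quad p_{iq}=-w\rho_{iq},\quad\tilde y_q^{PT}=w\pi_q .$$

*In particular, $y_q^N-y_q^I\ge\gamma^2w/2$.*

So the pay-off table is approximately a multiple of $\Gamma$, and $\Gamma$ determines $\nu_q$. The latter is easy to compute.

**Proposition 1**

*i) If $\pi_q\le0$, then $\nu_q=\pi_q$, and the maximum is attained at a coordinate vector.*

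*ii) If $\pi_q>0$, let $\mu$ solve the strictly convex quadratic program*

$$\min\{\mu^T\Gamma\mu:\ \mu\ge0,\ \mu_q=1\}. \tag{2}$$

*Then $\nu_q=\sqrt{1-\mu^T\Gamma\mu}$, and the maximum is attained exactly at the positive multiples of $\mu-\mathbf e_q$.*

**Proof:** The number $\nu_q$ is the maximum of $-\langle u_q,e\rangle$ over unit vectors $e=\sum_i\lambda_iu_i$ with $\lambda\ge0$.

i) For such $e$ we have $\sum_i\lambda_i\ge1$. Hence $-\langle u_q,e\rangle\le\pi_q\sum_i\lambda_i\le\pi_q$.

ii) Put $z=\sum_{i\ne q}\mu_iu_i$ and $r=u_q+z$, so that $|r|^2=\mu^T\Gamma\mu$. The optimality conditions of (2) are

$$\langle r,u_i\rangle\ge0,\qquad\mu_i\langle r,u_i\rangle=0\qquad(i\ne q). \tag{3}$$

They give $r\perp z$, and therefore $\langle r,u_q\rangle=|r|^2$ and $|z|^2=1-|r|^2$. They also give $z\ne0$, because $\pi_q>0$. For every $e$ as above,

$$-\langle u_q,e\rangle=\langle z,e\rangle-\langle r,e\rangle\le|z| ,$$

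with equality exactly for $e=z/|z|$. □

We can now say when the traditional estimate works.

**Theorem 2** *On the event of Theorem 1, the relative error of $\tilde y_q^{PT}$ is*

$$\frac{\nu_q-\pi_q}{1+\nu_q}+O(\varepsilon).$$

*The first term is less than $1/2$. It vanishes if and only if one of the following holds:*

*a) $\rho_{qi}\ge0$ for all $i$;*

*b) there is an index $j$ with $\rho_{qj}<0$ such that $\rho_{qi}\ge\rho_{qj}\rho_{ji}$ for all $i$.*

**Proof:** The formula follows from Corollary 1. Condition a) means $\pi_q\le0$, and then $\nu_q=\pi_q$.

Let $\pi_q>0$. Then the first term is less than $\nu_q/(1+\nu_q)\le1/2$. By Proposition 1 it vanishes exactly when the vector $z$ in that proof is a positive multiple of a single $u_j$. In this case $r\perp z$ forces $z=-\rho_{qj}u_j$, and (3) becomes b). Conversely, under b) the vector $\mu=\mathbf e_q-\rho_{qj}\mathbf e_j$ satisfies (3) and so solves (2). □

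In statistical terms, b) says that a single criterion $j$ explains all conflicts of criterion $q$. Given $j$, the partial correlations of $q$ with the other criteria are nonnegative.

### 3.2 The Algorithm

The following procedure needs no knowledge of $w$, $R$, $\Gamma$ or the variances.

**Nadir Point from the Pay-Off Table**

*Input:* An instance of (MOP) and a solver for the single objective problem.

*Output:* An estimate $\hat y$ of $y^N$ and, optionally, Pareto optimal solutions $\hat x_1,\dots,\hat x_Q$.

*Step 1:* Minimize and maximize each $f^q$. Record the pay-off table and put
$$b_q=\tfrac12(y_q^{max}+y_q^I),\qquad s_q=\tfrac12(y_q^{max}-y_q^I).$$

*Step 2:* Form the symmetric matrix $\hat\Gamma$ with entries
$$\hat\rho_{iq}=\frac12\left(\frac{b_q-p_{iq}}{s_q}+\frac{b_i-p_{qi}}{s_i}\right).$$
Its diagonal entries are 1. If it is not positive definite, report failure.

*Step 3:* For each $q$, use Proposition 1 to compute $\nu_q(\hat\Gamma)$ and a maximizer $\lambda^q\ge0$ with $\sum_i\lambda^q_i=1$. Put
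$$\hat y_q=b_q+s_q\,\nu_q(\hat\Gamma).$$

*Step 4 (optional):* For each $q$, let $\hat x_q$ minimize $\sum_i(\lambda_i^q/s_i)f^i$. Break ties by minimizing $\sum_if^i$.

**Theorem 3** *For a Gaussian (MOP) with $k\ge k_0$, with probability at least $1-1/k$ the algorithm does not fail and, for all $q$,*

$$\frac{|\hat y_q-y_q^N|}{y_q^N-y_q^I}=O\Big(\sqrt{\tfrac{\ln k}{k}}\Big),\qquad 0\le\frac{y_q^N-f^q(\hat x_q)}{y_q^N-y_q^I}=O\Big(\sqrt{\tfrac{\ln k}{k}}\Big).$$

*The constants and $k_0$ depend only on $Q$ and $\gamma$.*

**Proof:** The algorithm commutes with increasing affine maps of the objectives, so we may use our normalization. On the event of Theorem 1, Corollary 1 gives

$$b_q=O(L),\qquad s_q=w(1+O(\varepsilon)),\qquad \hat\Gamma=\Gamma+O(\varepsilon).$$

Hence the least eigenvalue of $\hat\Gamma$ is at least $\gamma^2/2$.

Consider the pairs $(\Gamma',\lambda)$ in which $\Gamma'$ is a correlation matrix with least eigenvalue at least $\gamma^2/2$, and $\lambda\ge0$ satisfies $\frac12\le\sum_i\lambda_i\le2$. They form a compact convex set on which $\psi^{\Gamma'}(\lambda)$ is smooth, hence Lipschitz. Therefore $\nu_q(\hat\Gamma)=\nu_q+O(\varepsilon)$, and $\hat y_q=w\nu_q+O(L)$.

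The weights in Step 4 are proportional to $\lambda_i'=w\lambda_i^q/s_i=\lambda_i^q+O(\varepsilon)$. Theorem 1 i) holds for all weights simultaneously, so

$$f^q(\hat x_q)=w\psi_q^\Gamma(\lambda')+O(L)=w\psi_q^{\hat\Gamma}(\lambda^q)+O(L)=w\nu_q+O(L).$$

Since $\hat x_q$ is Pareto optimal, $f^q(\hat x_q)\le y_q^N$. Corollary 1 completes the proof. □

### 3.3 Examples

**Example 2** We return to the spanning trees of Example 1, for which $\varepsilon=O(N^{-1/2})$. Let all correlations between different objectives equal $\rho$, where $-1/(Q-1)<\rho<0$. Program (2) has the solution $\mu_i=|\rho|/(1+(Q-2)\rho)$ for $i\ne q$. Thus

$$\pi_q=|\rho|,\qquad\nu_q=|\rho|\sqrt{\frac{Q-1}{1+(Q-2)\rho}} .$$

For $Q=3$ and $\rho=-0.45$ we get $\nu_q\approx0.858$. In the limit the column maxima miss about 22% of the range. Six spanning tree computations, read as in Step 3, give the Nadir point with relative error $O(N^{-1/2})$.

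The expression for $\nu_q$ increases strictly with $Q$. So for $Q\ge3$ the estimate formed from the Nadir points of all subproblems with $Q-1$ criteria [7, Example 5] also keeps a positive relative error.

**Example 3** Let $Q=3$ and $0<t<\alpha<1$. Put $\rho_{13}=\rho_{23}=-t$ and $\rho_{12}=-1+2t^2/\alpha^2$. Then $|\rho_{12}|<1$, and the Schur complement of the leading $2\times2$ block is $1-\alpha^2$. Hence $\Gamma$ is positive definite. Proposition 1 gives $\pi_3=t$ and $\nu_3=\alpha$. Letting $t\to0$ and $\alpha\to1$ shows that the constant $1/2$ in Theorem 2 is best possible.

## 4 Independent Objectives and Optimality of the Rate

In this section $\Gamma=I$ and $Q\ge3$. Then $\nu_q=\pi_q=0$, and the deviation of $y_q^N$ from its limit is $y_q^N$ itself. Almost surely the $x_i$ are unique and hence Pareto optimal, so $\tilde y_q^{PT}\le y_q^N$.

Fix $q$ and put $m=Q-1$. Let $g$ be row $q$ of $C$, and let $-H$ consist of the other rows. The set $\mathcal P_q$ depends only on $H$. Therefore $\langle g,\cdot\rangle$ almost surely has a unique maximizer $x^*$ on $\mathcal P_q$, and Lemma 1 gives

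$$y_q^N\le W:=\langle g,x^*\rangle .$$

**Theorem 4** *Consider a normalized Gaussian (MOP) with $\Gamma=I$.*

*i) For all $Q\ge3$ and all $k$, with no lower bound on $k$,*

$$\mathbb E\big(y_q^N-\tilde y_q^{PT}\big)\le\mathbb E\,y_q^N\le\sqrt{2(Q-2)\ln\Big(1+\frac{k}{Q-1}\Big)}+6\sqrt Q .$$

*ii) If $Q\ge3$ is fixed and $\mathcal X$ is convex, then $y_q^N\le\sqrt{(Q-2)\ln k}+O(1)$ with probability tending to 1 as $k\to\infty$.*

**Proof:** i) For $i\ne q$ we have $\mathbb E\,\tilde y_q^{PT}\ge\mathbb E f^q(x_i)=0$. It remains to bound $\mathbb EW$.

Let $z=Hx^*$. By the Chevet–Gordon inequality, $\mathbb E\max_x|Hx|\le w+\sqrt m$ for subsets of the unit ball (see [8] and [17, Section 8.7]). Since $x^*$ is unique, the coordinates of $z$ are exchangeable. Hence

$$\mathbb E|z_i|\le\mathbb E|z|/\sqrt m\le\beta:=1+w/\sqrt m .$$

Put $\theta=1/\beta$ and $e=(1,\dots,1)^T/\sqrt m$. Write $H=H_0+ea^T$ with $a=H^Te$, so that $H_0$, $a$ and $g$ are independent. For $j\in\mathbb Z^m$ with $j_m=0$ consider the Chebychev-type value

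$$F_j=\sqrt m\,\max_{x\in\mathcal X}\min_i\big((Hx)_i-\theta j_i\big)=\max_{x\in\mathcal X}\Big(\langle a,x\rangle+\sqrt m\min_i\big((H_0x)_i-\theta j_i\big)\Big).$$

It is 1-Lipschitz in $a$. Let $D_j$ be its increment when $a$ is replaced by $a\cos\theta+g\sin\theta$.

Define the random index $J$ by $J_i=\lfloor(z_i-z_m)/\theta\rfloor$, so that $z_m\le z_i-\theta J_i<z_m+\theta$. Since $x^*\in\mathcal P_q$, every $x\in\mathcal X$ has $(Hx)_i\le z_i$ for some $i$. Thus $F_J\le\sqrt m(z_m+\theta)$. Evaluating at $x^*$ after the replacement gives

$$F_J+D_J\ge\sqrt m\,z_m+W\sin\theta-(1-\cos\theta)h(a).$$

We subtract, take expectations and use $\theta w\le\sqrt m$ to obtain

$$\sin\theta\;\mathbb EW\le\mathbb ED_J+\tfrac32\theta\sqrt m. \tag{4}$$

We bound $\mathbb ED_J$ by a weighted union bound. We have $\mathbb E|J_i|\le M:=1+2\beta^2$. Let $\omega_j$ be the probability weights proportional to $\exp(-\sum_{i<m}|j_i|/M)$. Their normalizing constant is at most $(1+2M)^{m-1}$. Hence

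$$\mathbb E\ln(1/\omega_J)\le(m-1)\big(1+\ln(1+2M)\big)\le(m-1)\ln(20\beta^2).$$

For $s>0$ we have $sD_J+\ln\omega_J\le\ln\sum_j\omega_j\exp(sD_j)$. Jensen's inequality and Lemma 2 ii) give

$$s\,\mathbb ED_J\le s^2\theta^2/2+(m-1)\ln(20\beta^2).$$

Optimizing over $s$ yields $\mathbb ED_J\le\theta A$, where $A=\sqrt{2(m-1)\ln(20\beta^2)}$.

Since $\theta\le1$, we have $\theta/\sin\theta\le1+\theta^2/5$ and $\theta^2A\le\sqrt{2m\ln20}$. So (4) gives $\mathbb EW\le A+2.3\sqrt m$. Finally, $\beta^2\le2(1+k/m)$ and $\sqrt{2\ln40}<2.8$, and the claim follows.

ii) Put $\theta=1/w$ and $\eta=1/(wL)$. Take an $\eta$-net of the unit sphere of $\mathbb R^m$ with $O((wL)^{m-1})$ points. For a net point $e$ let

$$D_e=h(H^Te\cos\theta+g\sin\theta)-h(H^Te).$$

Since $\exp(L^2/2)=w$, Lemma 2 ii) shows that $D_e\le\theta(\sqrt{m-1}\,L+1)$ for all net points, except with probability $O(L^{m-1}\exp(-L))=o(1)$. Assume this, and assume the conclusion of Lemma 3 for $H$.

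By convexity and separation, $x^*$ maximizes $\langle\lambda,Hx\rangle$ over $\mathcal X$ for some unit vector $\lambda$. Choose a net point $e$ with $|e-\lambda|\le\eta$. Let $x_e$ be a maximizer for $e$, and put $a=H^Te$. Then

$$h(a)-\langle a,x^*\rangle\le\langle e-\lambda,Hx_e-Hx^*\rangle\le\eta(w\eta+2\delta)=O(\theta).$$

Moreover $(1-\cos\theta)|\langle a,x^*\rangle|\le\theta$. Therefore

$$W\sin\theta\le D_e+h(a)-\langle a,x^*\rangle\cos\theta\le D_e+O(\theta),$$

and $W\le\sqrt{m-1}\,L+O(1)$. □

Both leading constants are attained, and by two sets with the same convex hull.

**Theorem 5** *Let $Q\ge3$ be fixed and $\Gamma=I$. Let $\mathcal X_n=\{\mathbf e_1,\dots,\mathbf e_n\}$ and $\mathcal X_n'=\operatorname{conv}\mathcal X_n$. Both sets have the same $k$, and $k\sim2\ln n$. As $n\to\infty$, in probability,*

$$\frac{y_q^N}{\sqrt{(Q-2)\ln k}}\to\sqrt2\ \text{ for }\mathcal X_n,\qquad\frac{y_q^N}{\sqrt{(Q-2)\ln k}}\to1\ \text{ for }\mathcal X_n' ,$$

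*while $\tilde y_q^{PT}$ remains bounded in probability.*

**Proof:** We use the fact that the maximum of $N$ independent standard normal variables is asymptotic to $\sqrt{2\ln N}$, in mean and in probability. Since $R^2=1-1/n$, it gives $k\sim2\ln n$. Normalization shifts each objective by an $N(0,1/n)$ variable and scales it by $1+O(1/n)$, so it may be ignored. Each $p_{iq}$ with $i\ne q$ is then standard normal, which proves the last claim.

For $\mathcal X_n$ there are almost surely no ties. Every element of $\mathcal P_q$ is then Pareto optimal for (MOP), so $y_q^N=W$. Given $H$, this is the maximum of $|\mathcal P_q|$ independent standard normal variables.

The number $|\mathcal P_q|$ counts the maxima among $n$ independent points of $\mathbb R^m$ with independent, continuously distributed coordinates. Its mean is asymptotic to $(\ln n)^{m-1}/(m-1)!$ by [3], and its variance is $O((\ln n)^{m-1})$ by [2]. Hence $\ln|\mathcal P_q|\sim(m-1)\ln k$ in probability, which gives the first limit.

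For $\mathcal X_n'$ the upper bound is Theorem 4 ii). For the lower bound, fix $N=\Theta((w/L)^{m-1})$ positive unit vectors $e\in\mathbb R^m$ with mutual distances greater than $2\delta/w$. Almost surely each $\langle e,Hx\rangle$ has a unique maximizer. This maximizer is a vertex, depends only on $H$, and is Pareto optimal for (MOP). By Lemma 3 these $N$ vertices are distinct with probability tending to 1. Thus $y_q^N\ge(1-o(1))\sqrt{2\ln N}$ with probability tending to 1, and $2\ln N\sim(m-1)\ln k$. □

So the bound $O(L)$ in Theorem 1 ii) cannot be improved in general. Nor can the rate in Theorem 3 be improved by solving more weighted sum problems.

**Corollary 2** *Let $Q\ge3$ be fixed and $\Gamma=I$. Consider any method, possibly randomized, that knows $C$, $w$ and $R$, and accesses $\mathcal X$ only through a solver returning an optimum of a given linear function. There are feasible sets with $k\to\infty$, and solvers for them, on which its relative error for $y_q^N$ exceeds $\frac15\sqrt{(Q-2)\ln k/k}$ with probability at least $\frac12-o(1)$. The number of calls to the solver is not restricted.*

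**Proof:** On both $\mathcal X_n$ and $\mathcal X_n'$ let the solver return the optimal vertex of smallest index. With the same $C$ and the same random choices, the method gives the same answer on both sets. By Theorem 5, the two Nadir values differ by $(\sqrt2-1+o(1))\sqrt{(Q-2)\ln k}$ with probability tending to 1. By Corollary 1, both ranges are $(1+o(1))w$. Since $(\sqrt2-1)/2>1/5$, with probability $1-o(1)$ the stated error is exceeded on at least one of the two sets. □

By Theorem 4 i), the expected error of the column maxima for independent objectives is $o(w)$ even for a growing number of criteria, provided $Q=o(k)$. This condition cannot be relaxed in general.

**Example 4** Let $\mathcal X$ be the unit ball, so that $k\sim n$, and let $m\sim\alpha n$ with $\alpha>0$. Let $\lambda$ be the componentwise positive part of $Hg/|g|$. Then

$$H^T\lambda=|\lambda|^2\,g/|g|+|\lambda|\,\xi,$$

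where $\xi$ is standard normal in $g^\perp$. The point $x=H^T\lambda/|H^T\lambda|$ is the unique optimum of a weighted sum with nonnegative weights, hence Pareto optimal. Since $|\lambda|^2\sim m/2$, we have in probability

$$y_q^N\ge f^q(x)=\frac{|g|\,|\lambda|}{\sqrt{|\lambda|^2+|\xi|^2}}\sim w\sqrt{\frac{\alpha}{\alpha+2}} .$$

In contrast, $\tilde y_q^{PT}$ is a maximum of $m$ standard normal variables, and so is $O(\sqrt{\ln n})$ with probability tending to 1.

## 5 Consequences for Compromise Programming

We return to fixed $Q$ and general $\Gamma$. In [7, Section 4] a compromise solution is chosen as far as possible from the Nadir point. Measuring each criterion relative to its range, we put

$$\Delta_q(x)=\frac{y_q^N-f^q(x)}{y_q^N-y_q^I}$$

and consider

$$\max\{\Psi(\Delta(x)):\ x\in\mathcal X,\ f(x)\le y^N\}. \tag{5}$$

The choices studied in [7] correspond to monotone norms and weighted minima for $\Psi$. The limiting counterpart of $\Delta$ is

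$$\Delta_q^\Gamma(\lambda)=\frac{\nu_q(\Gamma)-\psi_q^\Gamma(\lambda)}{1+\nu_q(\Gamma)}\in[0,1],$$

where $\lambda$ ranges over the unit simplex. Although (5) involves the unknown Nadir point, one further weighted sum solves it approximately.

**Proposition 2** *Let $\Psi:[0,1]^Q\to\mathbb R$ be nondecreasing and $\ell$-Lipschitz. On the event of Theorem 1, the optimal value of (5) is*

$$\max_\lambda\Psi(\Delta^\Gamma(\lambda))+O(\ell\varepsilon).$$

*If $\hat\lambda$ maximizes $\Psi(\Delta^{\hat\Gamma}(\lambda))$, then every Pareto optimal minimizer of $\sum_i(\hat\lambda_i/s_i)f^i$ is feasible for (5) and optimal up to $O(\ell\varepsilon)$.*

**Proof:** All Pareto optimal solutions are feasible for (5), and by monotonicity one of them is optimal. By Theorem 1 ii) and Corollary 1, their images under $\Delta$ form a set within Hausdorff distance $O(\varepsilon)$ of the image of $\Delta^\Gamma$. This proves the first claim.

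The Lipschitz estimate in the proof of Theorem 3 gives $\Delta^{\hat\Gamma}=\Delta^\Gamma+O(\varepsilon)$ uniformly on the simplex. Together with Theorem 1 i), it also gives $\Delta(x)=\Delta^\Gamma(\hat\lambda)+O(\varepsilon)$ for the stated minimizers $x$. The second claim follows. □

**Example 5** For independent objectives $\Delta^I(\lambda)=\lambda/|\lambda|$. With $\Psi=\min$, the optimal value of (5) is therefore $1/\sqrt Q+O(\varepsilon)$, whatever the feasible set.

It is suggested in [7] that maximizing a norm is likely to produce a solution at an extremity of the efficient set. For $l_p$ norms in our model this depends on $p$. On the nonnegative part of the Euclidean unit sphere, the $l_p$ norm is maximized only at the coordinate vectors if $p>2$, and only at $(1,\dots,1)/\sqrt Q$ if $1\le p<2$. By compactness, $\Delta(x)$ approaches these maximizers in probability as $k\to\infty$, for all Pareto optimal solutions $x$ that solve (5). So the solutions are asymptotically extreme for $p>2$ and asymptotically balanced for $p<2$.

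## 6 Conclusions

For Gaussian problems with a fixed number of criteria and large Dvoretzky dimension, the pay-off table and the individual maxima determine the Nadir point up to a relative error $O(\sqrt{\ln k/k})$, with high probability. The table measures the correlations of the objectives, and the correlations determine the shape of the efficient set. For three or more criteria this rate is the best that linear optimization over the feasible set can guarantee. The column maximum for a criterion is asymptotically correct exactly when that criterion has no negative correlations, or when a single other criterion explains them.

Our proofs rely on the rotation invariance of the normal distribution. They do not cover other cost distributions, singular correlation matrices, or mean costs that vary over the feasible set. It remains open for which non-Gaussian models a bounded number of single objective problems suffices, and how fast $Q$ may grow when the objectives are correlated.

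## References

[1] M.J. Alves and J.P. Costa. An exact method for computing the nadir values in multiple objective linear programming. *European Journal of Operational Research*, 198:637–646, 2009.

[2] Z.-D. Bai, C.-C. Chao, H.-K. Hwang, and W.-Q. Liang. On the variance of the number of maxima in random vectors and its applications. *Annals of Applied Probability*, 8:886–895, 1998.

[3] O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory of Probability and Its Applications*, 11:249–269, 1966.

[4] R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69:306–329, 2004.

[5] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), Article 4, 2015.

[6] K. Deb, K. Miettinen, and S. Chaudhuri. Toward an estimation of nadir objective vector using a hybrid of evolutionary and local search approaches. *IEEE Transactions on Evolutionary Computation*, 14:821–841, 2010.

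[7] M. Ehrgott and D. Tenfelde-Podehl. Nadir values: Computation and use in compromise programming. Technical report, Fachbereich Mathematik, Universität Kaiserslautern, 2000.

[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

[9] H. Isermann and R.E. Steuer. Computational experience concerning payoff tables and minimum criterion values over the efficient set. *European Journal of Operational Research*, 33:91–97, 1987.

[10] G. Kirlik and S. Sayın. Computing the nadir point for multiobjective discrete optimization problems. *Journal of Global Optimization*, 62:79–99, 2015.

[11] P. Korhonen, S. Salo, and R.E. Steuer. A heuristic for estimating nadir criterion values in multiple objective linear programming. *Operations Research*, 45:751–757, 1997.

[12] V.D. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Functional Analysis and Its Applications*, 5:288–295, 1971.

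[13] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41:1266–1284, 2012.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

[15] G. Schechtman. A remark concerning the dependence on ε in Dvoretzky's theorem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 274–277. Springer, 1989.

[16] S. Verel, A. Liefooghe, L. Jourdan, and C. Dhaenens. On the structure of multiobjective combinatorial search space: MNK-landscapes with correlated objectives. *European Journal of Operational Research*, 227:331–342, 2013.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] R. Zheng and Z. Wang. Boundary decomposition for nadir objective vector estimation. In *Advances in Neural Information Processing Systems 37*, 2024.
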